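# Two Environments Suffice: Point-Identification Under Latent Shift Without the Cross-Domain Rank Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

An imperfect proxy resolves a latent confounder only up to $K$ latent equivalent classes (LECs). The existing guarantee for point-identifying the target predictor in this setting asks the source environments to mix the LECs with rank $K$ at almost every covariate value, so it needs at least $K$ sources. We replace this rank condition by a pairwise condition that two sources can satisfy for every $K$. With continuous covariates and almost every choice of class regression functions, the predictor is point-identified provided the target changes no odds between two LECs that all sources hold fixed. For noisy proxies this condition is also necessary. The proxy mechanism and $K$ are unknown, the outcome may be binary, and covariates may shift within each LEC. We assume that the outcome mean within each LEC is invariant, and we show that the rank-based guarantee needs this assumption as well. For covariates with $m$ values we give another exact criterion and prove that the generic number of sources required is exactly $\min\{K,\,1+\lceil K/m\rceil\}$. Finally, we construct an estimator that uses no target labels and converges as fast as its first-stage regressions.

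## 1 Introduction

Under latent shift, environments differ in the distribution of an unobserved variable $U$ that influences both the covariates $X$ and the outcome $Y$ (Alabdulmohsin et al., 2023). The regression of $Y$ on $X$ then changes from one environment to the next. A proxy $W$ of $U$ can make the target regression recoverable without target labels, if the source environments are diverse enough (Tsai et al., 2024).

Rahiminasab et al. (2026) extend this approach to imperfect proxies, which cannot tell all values of $U$ apart. They group indistinguishable values into $K$ latent equivalent classes (LECs). Their main theorem derives point-identification from a rank condition on the matrix of LEC weights across sources. This needs at least as many sources as classes, as do the discrete-confounder results of Tsai et al. (2024) and Iglesias-Alonso et al. (2025). When each source is a hospital or a factory, that requirement is hard to meet.

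These arguments solve a separate linear system at each covariate value. They leave two sources of information unused: the dependence between $Y$ and $W$ inside each source, and the fact that one proxy mechanism serves all covariate values. Using both leads to the following contributions.

- **An exact condition that two sources can satisfy:** For continuous covariates and almost every outcome mechanism, pairwise separation of the LECs replaces rank $K$. We prove sufficiency and, for noisy proxies, necessity (Theorem 2). The exceptional set cannot be removed in general (Theorem 1), but it contains no polynomial mechanism when the LEC weights have softmax form (Theorem 3).
- **The exact number of sources:** For covariates with $m$ values, generic identification needs exactly $\min\{K,1+\lceil K/m\rceil\}$ sources (Theorem 4). This equals $K$ without covariates and $2$ once $m\ge K$.
- **A missing hypothesis:** The rank condition makes all bridge functions agree on the target, but their common value can be wrong. We identify the invariance assumption that closes this gap and show that it is unavoidable (Lemma 1).
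- **Stable estimation:** We give an estimator whose error is linear in the error of ordinary regressions of observed variables (Theorem 5).

## 2 Problem formulation

The sources are indexed by $Z\in\{1,\dots,S\}$ and the target by $Z=S+1$. All spaces are standard Borel, and $Y$ is real. Our sufficient conditions apply to vector outcomes one coordinate at a time. The covariate laws of all environments have the same null sets as a probability measure $\rho$, to which "a.e. $x$" refers. We assume $\mathbb E[|Y|\mid X=x,Z=z]<\infty$ for a.e. $x$.

**Assumption 1 (Latent shift).** The conditional law of $(X,Y,W)$ given $U$ is the same in every environment, and $W\perp (X,Y)\mid U$.

The independence holds in all data-generating processes of Rahiminasab et al. (2026), although their proof uses only $W\perp(X,Z)\mid U$.

**Problem:** The observed laws are those of $(X,W,Y)$ in each source and of $(X,W)$ in the target. We ask when they determine

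$$r(x):=\mathbb E[Y\mid X=x,Z=S+1].$$

> **Motivating Example: Ten Grades and Two Hospitals**
>
> **Setting:** Disease severity $U$ falls into ten intervals, and a clinician reports a noisy grade $W$ whose law depends only on the interval. The probability of recovery $Y$ depends on the interval and on patient measurements $X$. Labeled records come from a general hospital and a referral hospital.
>
> **Goal:** Predict recovery at a third hospital that records only $(X,W)$. A rank condition would ask for ten labeled hospitals.

## 3 Notation and Background

**Notation:** We write $\odot$ for the entrywise product, $\mathbf 1$ for the all-ones vector and $e_j$ for a coordinate vector. We set $a\wedge b=ab^\top-ba^\top$. The norm $|\cdot|$ is Euclidean or Frobenius, and $\|\cdot\|$ is the $L^2(\rho)$ norm.

### 3.1 Latent equivalent classes

Following Rahiminasab et al. (2026), two values of $U$ belong to the same LEC when they give the same law of $W$. Let $J\in\{1,\dots,K\}$ be the LEC of $U$, with $K\ge2$, and let $P_j$ be the proxy law of class $j$. By Assumption 1, the law of $W$ given $(J,X,Y,Z)$ is $P_J$. In particular,

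$$P(W\in\cdot\mid X=x,Z=z)=\sum_{j}\pi_j(x,z)P_j,\qquad \pi_j(x,z):=P(J=j\mid X=x,Z=z).\tag{1}$$

Let $\Pi(x)$ be the $S\times K$ matrix whose rows are the source weight vectors $\pi(x,z)$. Its $j$th column is $\Pi_j(x)$. For a set $A$ of classes, $\Pi_A(x)$ and $\pi_A(x,z)$ denote restrictions to $A$.

### 3.2 Bridge functions and the rank condition

A bridge function (Miao et al., 2018) is a function $h$ satisfying

$$\mathbb E[h(X,W)\mid X,Z=z]=\mathbb E[Y\mid X,Z=z]$$

in every source. Its target prediction is $\mathbb E[h(X,W)\mid X,Z=S+1]$.

Theorem 3 of Rahiminasab et al. (2026) assumes that $\Pi(x)$ has rank $K$ for a.e. $x$. It also assumes that the $P_j$ have linearly independent square-integrable densities, and that the vector of source regressions equals $\Pi(x)g(x)$ for a square-integrable $g$. Its proof shows that all bridge functions have the same target prediction, and takes this prediction to be $r$.

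## 4 Point-identification of predictor

We first specify the class of models and the new diversity condition. We then characterize when the predictor is point-identified.

### 4.1 Admissible models and separating environments

**Assumption 2 (Admissible model).** Assumption 1 holds, together with the following conditions.

1. **LEC proxy spanning:** There are finitely many LECs, and their proxy laws are linearly independent.
2. **LEC mean invariance:** There are measurable *class regressions* $g=(g_1,\dots,g_K)$ such that, for every $z\le S+1$ and a.e. $x$,
$$\mathbb E[Y1\{J=j\}\mid X=x,Z=z]=\pi_j(x,z)g_j(x).$$

Thus $r(x)=\pi(x,S+1)^\top g(x)$. Within an LEC, the law of $X$ may change across environments, and so may every feature of the conditional law of $Y$ other than its mean. The next lemma shows that the rank-based guarantee also depends on mean invariance.

**Lemma 1 (Mean invariance cannot be omitted).**

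1. There are models that satisfy all hypotheses of Section 3.2, have the same observed laws, and have different target predictors.
2. Let $\bar P$ be the equal mixture of the sources. Suppose a bridge function $h$ predicts correctly in every target whose law of $U$ has a bounded positive density with respect to $\bar P$. Then $\mathbb E[Y\mid X,U]=g_J(X)$ holds $\bar P$-almost surely, where $g_j(x)=\int h(x,w)P_j(dw)$. Hence mean invariance holds in the sources and in all these targets.

*Proof.* See Appendix A.1.

We call the predictor **point-identified** if every admissible model with the same observed laws has the same $r$ a.e. The competing model may have a different latent space, proxy mechanism and number of LECs.

For the true model we always assume **coverage**: for a.e. $x$, no column of $\Pi(x)$ is zero. The rank condition implies coverage.

Our converse results concern **noisy** proxies. A proxy is $\kappa$-noisy, for $\kappa\in(0,1)$, if $P_k\ge\kappa P_j$ as measures for all $j,k$. Any finite-valued proxy with positive conditional probabilities is noisy. None of our sufficient conditions uses this property.

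**Definition 1 (Separation).** A set of environments *separates* LECs $j$ and $k$ if it contains $z,z'$ such that

$$\pi_j(x,z)\pi_k(x,z')\ne\pi_k(x,z)\pi_j(x,z')$$

on a set of positive $\rho$-measure.

Separation says that the odds of $j$ against $k$ change somewhere. The rank condition implies that the sources separate every pair, but two sources can already do so.

In the motivating example, suppose all grades occur at each $x$, and the likelihood ratio $\lambda(u)$ of the second hospital to the first is strictly increasing. Then $\pi_j(x,2)/\pi_j(x,1)$ is proportional to $\mathbb E[\lambda(U)\mid J=j,X=x,Z=1]$, which increases strictly in $j$. All pairs are therefore separated.

**Definition 2 (Diffuse class regressions).** A jointly measurable random function $g:\mathcal X\to\mathbb R^K$ is *diffuse* if $(g(x_1),\dots,g(x_K))$ has a Lebesgue density for $\rho^{\otimes K}$-a.e. $(x_1,\dots,x_K)$.

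**Remark 1 (Meaning of "almost every mechanism").** Let $\rho$ be non-atomic on $\mathbb R^d$. Independent continuous Gaussian processes with strictly positive definite kernels are diffuse. So are their logistic transforms, which model binary outcomes. By interpolation, so is $g^0+p$, where $g^0$ is *any* fixed measurable function and $p$ is a vector of polynomials of degree at most $K-1$ whose coefficients have a joint density. A statement that holds almost surely for every diffuse $g$ therefore holds for almost every polynomial perturbation of every mechanism.

### 4.2 Theoretical results

The main idea is to weight the observations by a function of the proxy and ask whether the weighted regression is the same in all sources. For $\ell\in\mathbb R^K$ and measurable $t:\mathcal X\to\mathbb R$, define

$$\Delta_z(x;\ell,t):=\sum_j\ell_j\pi_j(x,z)\big(g_j(x)-t(x)\big).\tag{2}$$

If $f$ is bounded and $\ell_j=\int f\,dP_j$, then

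$$\Delta_z(x;\ell,t)=\mathbb E\big[(Y-t(X))f(W)\mid X=x,Z=z\big],\tag{3}$$

which is observable in the sources.

**Definition 3 (Invariant pair).** The pair $(\ell,t)$ is *invariant* if $\Delta_z(\cdot\,;\ell,t)=0$ a.e. for every source $z$. Equivalently, for a.e. $x$,

$$\Pi(x)\big[\ell\odot(g(x)-t(x)\mathbf 1)\big]=0.\tag{4}$$

Each class gives an invariant pair $(e_j,g_j)$. Identification depends on which other invariant pairs exist.

**Lemma 2 (Invariant pairs and identification).** Consider an admissible model.

1. If $\Delta_{S+1}(\cdot\,;\ell,t)=0$ a.e. for every invariant pair, then the predictor is point-identified.
2. Suppose the proxy is $\kappa$-noisy. Let $(\ell,t)$ be invariant, with $\ell_j=1$ for some $j$ and $0\le\ell_k\le\kappa$ for $k\ne j$. Then some admissible model with $K$ LECs has the same observed laws and has predictor $r-\Delta_{S+1}(\cdot\,;\ell,t)$.

*Proof.* See Appendix A.2.

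The first consequence is that a condition of rank type is needed if identification is to hold for every $g$ without exception.

**Theorem 1 (Identification for every mechanism).** Fix the weights of all environments. If $\pi(x,S+1)$ lies in the row space of $\Pi(x)$ for a.e. $x$, the predictor is point-identified in every admissible model with these weights. Otherwise, for each $\kappa$ there is a bounded $g$ for which identification fails with every $\kappa$-noisy proxy.

*Proof.* See Appendix A.3.

The first half follows the linear-span argument of Rahiminasab et al. (2026), and contains their theorem once mean invariance is added. To go further, we show that the mechanisms in the second half are exceptional.

**Definition 4 (Resolved set).** Fix points $x_1,\dots,x_m$ and a nonempty set $A$ of classes. Define the polynomial map

$$\Gamma_A:\mathbb R^A\times\mathbb R^m\times\prod_{i=1}^m\ker\Pi_A(x_i)\to(\mathbb R^A)^m,\qquad \Gamma_A(s,t,v)=(t_i\mathbf 1+s\odot v_i)_{i=1}^m.$$

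The set $A$ is *resolved* at these points if the derivative of $\Gamma_A$ is nowhere surjective, and *unresolved* otherwise.

This property depends only on the source weights. One rank computation at a random point decides it with probability one.

**Lemma 3 (Dimension count).**

1. If $A$ is resolved, then for Lebesgue-almost all values $(g(x_1),\dots,g(x_m))$, no $\ell$ with support $A$ satisfies (4) at all of $x_1,\dots,x_m$, for any $t$.
2. The set $A$ is resolved whenever $\sum_{i=1}^m(\operatorname{rank}\Pi_A(x_i)-1)\ge|A|$.

*Proof.* See Appendix A.4.

Rank in excess of one thus adds up across covariate values. This gives the main result.

**Theorem 2 (Point-identification by pairwise separation).** Fix the weights of all environments, and let $g$ be diffuse. Consider the condition

> **(Sep)** Every pair of LECs separated by the $S+1$ environments is separated by the sources.

1. If (Sep) holds, then almost surely the predictor is point-identified in every admissible model with these weights and class regressions $g$.
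2. If (Sep) fails, then almost surely the predictor is not point-identified in any such model with a noisy proxy.

The null set in part 1 does not depend on the target or on the proxy laws. In particular, for every $K$, two sources that separate all pairs almost surely identify the predictor in all targets simultaneously.

*Proof sketch.* Suppose the support of an invariant $\ell$ contains a separated pair. Each covariate value that separates the pair contributes at least one to the sum in Lemma 3, so $K$ such values exclude $\ell$ almost surely. Every invariant $\ell$ is therefore supported on classes whose odds are fixed across the sources. Under (Sep), the target keeps these odds, and Lemma 2(1) applies. If (Sep) fails, mixing the two offending classes in Lemma 2(2) changes the predictor. Appendix A.5 gives the full proof.

A single source separates no pair, so the number two is optimal. For a standard family of mixture-of-experts models, no exceptional set is needed.

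**Theorem 3 (Softmax weights and polynomial regressions).** Let $\rho$ have a Lebesgue density on $\mathbb R^d$. Suppose the source weights of an admissible model are

$$\pi_j(x,z)=\frac{a_{zj}e^{\psi_j(x)}}{\sum_k a_{zk}e^{\psi_k(x)}}.$$

Here $(a_{zj})$ is a positive matrix with pairwise non-proportional columns, and the $\psi_j$ are polynomials with non-constant pairwise differences. If the $g_j$ are polynomials, the predictor is point-identified for every target.

*Proof.* See Appendix A.6.

This covers distinct Gaussian covariate laws for the classes, with $S=2$ and any $K$. The learner need not know the parametric form, since identification holds against all admissible models.

When the covariates are discrete, their number of values limits how much rank can accumulate.

**Theorem 4 (Finite covariate spaces).** Let $X$ take $m$ values, each with positive probability, and apply Definition 4 at these values. Consider the condition

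> **(Res)** For every unresolved $A$ and every $x$, the vector $\pi_A(x,S+1)$ lies in the row space of $\Pi_A(x)$.

1. If (Res) holds, the predictor is point-identified for Lebesgue-almost every $g\in\mathbb R^{Km}$. If it fails, then for each $\kappa$ there is a nonempty open set of $g$ on which identification fails with every $\kappa$-noisy proxy.
2. Let
$$S^\star=\min\{K,\;1+\lceil K/m\rceil\}.$$
If $S\ge S^\star$, then (Res) holds for almost all source weights and all target weights. If $S<S^\star$, it fails for almost all source and target weights.

*Proof sketch.* Part 1 combines Lemmas 2 and 3 with the openness of submersions. Lemma 3(2) gives sufficiency in part 2. For necessity, we construct weights for which the set of all classes is unresolved, and show that this persists for almost all weights. Appendix A.7 gives the full proof.

For ten LECs, the required number of sources is $10$ without covariates, $6$ with a binary covariate, $3$ with five covariate values, and $2$ with ten.

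## 5 Estimation by invariant proxy weights

We now turn the identification argument into an estimator. In this section $K$ is known, $|g_j|\le B$ for a known $B\ge1$, and $\sum_{z\le S}\pi_j(x,z)\ge c_0>0$.

We are given a bounded feature map $\phi:\mathcal W\to\mathbb R^K$ with $\mathbf 1^\top\phi=1$, such that the unknown matrix $\Phi$ with columns $\int\phi\,dP_j$ is invertible. For a proxy with $K$ values, one-hot encoding qualifies.

### 5.1 The estimator

Let $M(x)$ and $N(x)$ be the $S\times K$ matrices whose rows are, respectively,

$$\mathbb E[\phi(W)\mid X=x,Z=z]\quad\text{and}\quad\mathbb E[Y\phi(W)\mid X=x,Z=z].$$

Let $\mu(x)=\mathbb E[\phi(W)\mid X=x,Z=S+1]$.

**Initial regression:** Estimate $M,N,\mu$ by any method, and write

$$\varepsilon=\|\hat N-N\|+B\|\hat M-M\|+\|\hat\mu-\mu\|.$$

**Weight search:** Define

$$\hat L(\omega)=\Big\|\min_{|t|\le B}\big|(\hat N(\cdot)-t\hat M(\cdot))\omega\big|\Big\|.$$

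Given $\tau\in(0,1]$, choose unit vectors $\hat\omega_1,\dots,\hat\omega_K$ that minimize $\max_j\hat L(\hat\omega_j)$ subject to $|\det(\hat\omega_1,\dots,\hat\omega_K)|\ge\tau$.

**Adaptation:** Let $\hat\beta_j$ be the unique multiples of the $\hat\omega_j$ with $\sum_j\hat\beta_j=\mathbf 1$. Set

$$\hat g_j(x)\in\operatorname*{arg\,min}_{|t|\le B}\big|\mathbf 1^\top(\hat N(x)-t\hat M(x))\hat\beta_j\big|,\qquad \hat r(x)=\sum_j\hat g_j(x)\,\hat\beta_j^\top\hat\mu(x),$$

taking $\hat g_j(x)=0$ when the minimizer is not unique.

### 5.2 Error bound

Put $\beta_j=\Phi^{-\top}e_j$, $\omega_j=\beta_j/|\beta_j|$ and $D_{jk}=(g_j-g_k)\,\Pi_j\wedge\Pi_k$.

**Theorem 5 (Stability).** Suppose that

- (i) in every invariant pair, $\ell$ has at most one nonzero entry;
- (ii) for each $j$, the functions $D_{jk}$, $k\ne j$, are linearly independent in $L^2(\rho)$.

Then there is a constant $C$, depending only on the model, $\phi$ and $B$, such that

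$$C\varepsilon<\tau\le|\det(\omega_1,\dots,\omega_K)|\quad\Longrightarrow\quad\|\hat r-r\|\le C\varepsilon.$$

Conditions (i) and (ii) hold almost surely if $g$ is diffuse and the sources separate all pairs.

*Proof.* See Appendix A.8.

With $n$ samples per environment and $\tau=1/\log n$, any polynomial first-stage rate passes to $\hat r$. For example, under the standard conditions for $\alpha$-smooth regression in dimension $d$, one can achieve $\varepsilon=O_P(n^{-\alpha/(2\alpha+d)})$ (Stone, 1982). The estimator then attains the usual rate for regression with $n$ labeled target samples.

## 6 Related work

**Proxy methods under distribution shift:** The closest work is Rahiminasab et al. (2026), to whom LECs, the decomposition (1) and the rank condition are due. Tsai et al. (2024) and Iglesias-Alonso et al. (2025) require at least as many sources as confounder values. Those two papers permit a direct effect of $W$ on $Y$, which we exclude. Alabdulmohsin et al. (2023) use one source but need an additional concept variable. Prashant et al. (2025) obtain exact identification when each latent class has covariate values that reveal it with certainty. Theorem 2 needs neither device.

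**Latent variables with three measurements:** Kruskal (1977), Hu (2008), Hu and Schennach (2008), Allman et al. (2009) and Guo et al. (2026) provide identification from three conditionally independent measurements. Typically two must be complete, while the third need only distinguish pairs of latent values. Separation is analogous to this last requirement.

These results allow two environments if $(X,Y)\perp Z\mid J$ and the class laws of $(X,Y)$ are linearly independent, but shifts within an LEC break that independence. One can instead condition on $X$, which requires invariant and linearly independent conditional laws of $Y$. A binary outcome cannot provide these when $K\ge3$. We use only an invariant conditional mean. The dual proxy functions in Appendix A.2 are a standard tool in this literature; see Guo et al. (2026, Proposition 5).

**Misclassification and instruments with small support:** Mahajan (2006) uses products of the outcome and the proxy to identify a model with two classes and a binary instrument. Equation (3) uses the same kind of moment. Kasahara and Shimotsu (2022) exploit a covariate excluded from the misclassification mechanism, and their extension to $K$ classes needs an outcome with at least $K$ values. Feng (2019) and Caetano and Escanciano (2021) use covariates to compensate for a limited instrument when the regressor is observed. The construction in Lemma 2(2) is an instance of the mixture ambiguity studied by Henry et al. (2014).

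**Invariance and generic uniqueness:** Searching for regressions that agree across environments follows Peters et al. (2016). Lemma 3 is a dimension count of the kind behind the trisecant lemma (Chiantini and Ciliberto, 2002) and generic tensor uniqueness (Domanov and De Lathauwer, 2015). In Theorem 2 and Theorem 4(1), however, the environments are arbitrary and fixed, and only $g$ is generic. This is what allows necessary and sufficient conditions on the environments.

## 7 Discussion

The guarantees have the following limits.

- **Violation of mean invariance:** Identification can fail even under the rank condition (Lemma 1). Small violations have small effects. If all class means lie within $\eta$ of functions $g_j$ satisfying Theorem 5, then $N$ and $r$ move by $O(\eta)$. The theorem then applies with $\varepsilon+\eta$ in place of $\varepsilon$.
- **Violation of proxy spanning:** Suppose $\sum_jc_jP_j=0$ with $c\ne0$, and the target weights are positive. Adding a small multiple of $c$ to these weights preserves the observed laws. It changes $r$ by a multiple of $c^\top g$, which is almost surely nonzero for diffuse $g$.
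- **Exceptional mechanisms:** If $X\perp U$ and $g_j(x)=b_jx$, all nonzero covariate values impose the same constraint on $\ell$, and nothing accumulates. The synthetic regressions of Rahiminasab et al. (2026) have this product form, so Theorem 2 does not explain their experiments.
- **Scope:** We do not treat infinitely many LECs. The weight search is non-convex, and we make no claim about its running time or empirical performance.

## 8 Conclusion

A condition of rank type is needed to identify the target predictor for every outcome mechanism. With continuous covariates, almost every mechanism needs only pairwise separation, which two sources can provide for any number of LECs. With $m$ covariate values, the generic requirement is exactly $\min\{K,1+\lceil K/m\rceil\}$ sources.

## A Proof of theorems

### A.1 Proof of Lemma 1

**Part 1.** Let $U=(J,V)\in\{1,2\}\times\{0,1\}$, with $J$ and $V$ independent in each environment. Set $W=J$ and $Y=V$, and let $X$ be uniform on $[0,1]$ and independent of $U$.

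Let $P(J=1)$ equal $1/3$ and $2/3$ in the two sources, and $1/2$ in the target. Let $P(V=1)$ equal $1/2$ in both sources and $p\in(0,1)$ in the target.

The proxy is imperfect, with two LECs and linearly independent proxy laws. The matrix $\Pi(x)$ is invertible, and the source regressions equal $\Pi(x)(1/2,1/2)^\top$. All hypotheses of Section 3.2 therefore hold. The observed laws do not depend on $p$, but $r=p$.

**Part 2.** By (1), the target prediction of $h$ is the target conditional mean of $g_J(X)$ given $X$. For a measurable $E\subseteq\mathcal U$ and $c>0$, take the target with density proportional to $1+c1_E(U)$ with respect to $\bar P$. Correct prediction gives

$$\bar{\mathbb E}\big[(Y-g_J(X))(1+c1_E(U))\mid X\big]=0.$$

Subtracting this identity for two values of $c$ yields $\bar{\mathbb E}[(Y-g_J(X))1_E(U)\mid X]=0$.

Integrate over arbitrary measurable sets of $x$ on which $|g|$ and $\bar{\mathbb E}[|Y|\mid X]$ are bounded. Countably many such sets cover almost all of $\mathcal X$, and rectangles generate the product $\sigma$-algebra. Hence $\bar{\mathbb E}[Y-g_J(X)\mid X,U]=0$. ∎

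### A.2 Proof of Lemma 2

**Part 1.** Take an admissible model with the same observed laws, and mark its quantities with primes. Since $P'_1,\dots,P'_{K'}$ are linearly independent, the map $f\mapsto(\int f\,dP'_k)_k$ from bounded measurable functions to $\mathbb R^{K'}$ is onto.

Choose $f_i$ with $\int f_i\,dP'_k=1\{i=k\}$. Replacing $f_1$ by $1-\sum_{i\ge2}f_i$ preserves this property and makes $\sum_if_i=1$. Put $\ell^i_j=\int f_i\,dP_j$, so that $\sum_i\ell^i=\mathbf 1$.

In the primed model, $\mathbb E[(Y-g_i'(X))f_i(W)\mid X,Z=z]=0$ in every source. This quantity is determined by the observed laws. By (3), the pair $(\ell^i,g'_i)$ is therefore invariant in the true model.

Computing $\mathbb E[f_i(W)\mid X=x,Z=S+1]$ in both models gives $\pi_i'(x,S+1)=\sum_j\ell^i_j\pi_j(x,S+1)$. Consequently,

$$\sum_i\Delta_{S+1}(x;\ell^i,g_i')=\sum_j\pi_j(x,S+1)g_j(x)-\sum_i\pi'_i(x,S+1)g_i'(x)=r(x)-r'(x).$$

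Each term on the left vanishes a.e. by hypothesis.

**Part 2.** Let $H_{zk}=P((X,Y)\in\cdot\,,J=k\mid Z=z)$. Define

$$H'_{zj}=\sum_k\ell_kH_{zk},\qquad P'_j=P_j,$$

and, for $k\ne j$,

$$H'_{zk}=(1-\ell_k)H_{zk},\qquad P'_k=\frac{P_k-\ell_kP_j}{1-\ell_k}.$$

The $P'_k$ are probability measures because the proxy is $\kappa$-noisy. They span the same space as the $P_k$, so they are linearly independent. The $H'_{zk}$ are nonnegative, and expansion gives

$$\sum_kH'_{zk}\otimes P'_k=\sum_kH_{zk}\otimes P_k.$$

These measures thus define laws of $(J',X,Y,W)$ with the original observed marginals. Since $(\ell,t)$ is invariant, mean invariance holds in the sources with $g'_j=t$ and $g'_k=g_k$ for $k\ne j$.

In the target, keep the law of $(J',X,W)$ and redraw $Y$ from its pooled source law given $(J',X)$. Coverage and the inequality $\pi'_k\ge(1-\kappa)\pi_k$ ensure that this law is defined for every class and a.e. $x$. Its mean is $g'_{J'}(X)$. No observed law changes.

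Finally, take $U'=(J',X,Y)$. Assumption 1 holds, and the LECs are the level sets of $J'$. The model is admissible, and its predictor is

$$t(x)\sum_k\ell_k\pi_k(x,S+1)+\sum_{k\ne j}(1-\ell_k)\pi_k(x,S+1)g_k(x)=r(x)-\Delta_{S+1}(x;\ell,t).\qquad∎$$

### A.3 Proof of Theorem 1

**Sufficiency.** Write $\pi(x,S+1)=\sum_{z\le S}\gamma_z(x)\pi(x,z)$. By (1), the observed conditional proxy laws satisfy the same linear relation. In any admissible model with these observed laws, proxy spanning forces the same relation among its weight vectors. Mean invariance then gives

$$r'(x)=\sum_{z\le S}\gamma_z(x)\,\mathbb E[Y\mid X=x,Z=z]=r(x).$$

The only independence used here is $W\perp(X,Z)\mid U$.

**Necessity.** Let $v(x)$ be the orthogonal projection of $\pi(x,S+1)$ onto $\ker\Pi(x)$. It is measurable, bounded, and nonzero on a set of positive measure. Take $\ell=(1,\kappa,\dots,\kappa)$, $g_k=v_k/\ell_k$ and $t=0$. Then (4) holds and $\Delta_{S+1}=|v|^2$. Lemma 2(2) gives a different predictor. ∎

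### A.4 Proof of Lemma 3

**Part 1.** Suppose $\ell$ has support $A$ and satisfies (4) at all $x_i$. On $A$, put $s_k=1/\ell_k$, $t_i=t(x_i)$ and $v_i=\ell\odot(g(x_i)-t_i\mathbf 1)$. Then $v_i\in\ker\Pi_A(x_i)$ and $(g_A(x_i))_i=\Gamma_A(s,t,v)$.

Sard's theorem states that the critical values of a smooth map between Euclidean spaces form a null set. If $A$ is resolved, every value of $\Gamma_A$ is critical, so its image is null.

**Part 2.** The domain of $\Gamma_A$ has dimension

$$m|A|+|A|-\sum_i(\operatorname{rank}\Pi_A(x_i)-1)\le m|A|.$$

At a point with $s\ne0$, the derivative annihilates the nonzero vector $(s,0,-v)$. Its rank is therefore less than $m|A|$. Surjectivity is an open condition, so it also fails where $s=0$. ∎

### A.5 Proof of Theorem 2

**Step 1: Supports of invariant pairs.** We show that, almost surely, the support of every invariant $\ell$ contains no pair separated by the sources.

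Fix such a pair $j,k$. Let $\mathcal X_{jk}$ be the set on which $\Pi_j(x)$ and $\Pi_k(x)$ are linearly independent. Then $\rho(\mathcal X_{jk})>0$.

For $\mathbf x=(x_1,\dots,x_K)\in\mathcal X_{jk}^K$, let $E(\mathbf x)$ consist of all $(y_1,\dots,y_K)\in(\mathbb R^K)^K$ for which some $\ell,t\in\mathbb R^K$ satisfy

$$\ell_j\ell_k\ne0,\qquad\Pi(x_i)[\ell\odot(y_i-t_i\mathbf 1)]=0\quad(i=1,\dots,K).\tag{5}$$

Every $A\supseteq\{j,k\}$ has $\operatorname{rank}\Pi_A(x_i)\ge2$ for all $i$. The sum in Lemma 3(2) is then at least $K\ge|A|$. Taking the union over these finitely many supports shows that $E(\mathbf x)$ is Lebesgue-null.

The set of tuples of matrices and vectors for which (5) is solvable is a projection of a $\sigma$-compact set, and hence is Borel. The event $(g(x_i))_i\in E(\mathbf x)$ is therefore jointly measurable in $\mathbf x$ and the randomness of $g$. By diffuseness, it has probability zero for a.e. $\mathbf x$. By Fubini's theorem, almost surely it fails for a.e. $\mathbf x\in\mathcal X_{jk}^K$.

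An invariant pair with $\ell_j\ell_k\ne0$ would make this event hold for a.e. $\mathbf x\in\mathcal X_{jk}^K$, which is a set of positive measure. Almost surely no such pair exists. A finite union over $j,k$ proves the claim. The null set involves neither the target nor the proxy laws.

**Step 2: Sufficiency.** Work outside this null set and assume (Sep). Let $(\ell,t)$ be invariant with $\ell\ne0$, and fix $j$ in its support.

For every $k$ in the support, Step 1 and (Sep) show that the $S+1$ environments do not separate $j$ and $k$. By coverage, there is a function $\lambda_k$ with $\pi_k(x,z)=\lambda_k(x)\pi_j(x,z)$ for all $z\le S+1$ and a.e. $x$. Hence

$$\Delta_z(x;\ell,t)=\pi_j(x,z)q(x),\qquad q=\sum_{k:\ell_k\ne0}\ell_k\lambda_k(g_k-t).$$

Invariance and coverage give $q=0$ a.e., so $\Delta_{S+1}=0$ a.e. Lemma 2(1) proves part 1.

**Step 3: Necessity.** Suppose the $S+1$ environments separate $j,k$ and the sources do not. By coverage, $\Pi_k(x)=\lambda(x)\Pi_j(x)$ a.e. for a measurable $\lambda>0$. The function

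$$d(x)=\pi_k(x,S+1)-\lambda(x)\pi_j(x,S+1)$$

is nonzero on a set of positive measure. For a $\kappa$-noisy proxy, take

$$\ell=e_j+\kappa e_k,\qquad t=\frac{g_j+\kappa\lambda g_k}{1+\kappa\lambda}.$$

Substitution in (2) shows that this pair is invariant and that

$$\Delta_{S+1}=\frac{\kappa\,(g_k-g_j)\,d}{1+\kappa\lambda}.$$

By diffuseness and Fubini's theorem, almost surely $g_j\ne g_k$ a.e. Lemma 2(2) then gives a different predictor with the same observed laws. ∎

### A.6 Proof of Theorem 3

Let $a_j$ be the $j$th column of $(a_{zj})$, and let $(\ell,t)$ be invariant with $\ell\ne0$. Clearing the denominator in each row of (4) gives, $\rho$-a.e.,

$$\sum_j\ell_je^{\psi_j}g_ja_j=t\,b,\qquad b:=\sum_j\ell_je^{\psi_j}a_j.\tag{6}$$

Taking the wedge product with $b$ yields

$$\sum_{j<k}\ell_j\ell_k(g_j-g_k)e^{\psi_j+\psi_k}\,a_j\wedge a_k=0.\tag{7}$$

The left side is real analytic and vanishes on a set of positive Lebesgue measure. It therefore vanishes on all of $\mathbb R^d$.

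Choose a ray from the origin on which every $\psi_j-\psi_k$, $j\ne k$, is non-constant and every nonzero polynomial $g_j-g_k$ remains nonzero. Almost every direction qualifies. Relabel the classes so that $\psi_j-\psi_k\to+\infty$ along the ray whenever $j<k$. This growth is at least linear.

Let $j$ be the least index in the support of $\ell$. Suppose the support contains an index $k$ with $g_k\not\equiv g_j$, and take the least one. Any other nonzero term of (7), indexed by $j'<k'$, has $j'\ge j$. It also has $k'\ge k$, because one of $g_{j'},g_{k'}$ differs from $g_j$. At least one of these inequalities is strict.

Divide (7) by $e^{\psi_j+\psi_k}$. Along the ray, all other terms tend to zero, while the $(j,k)$ term is a nonzero polynomial times the nonzero matrix $a_j\wedge a_k$. This is a contradiction.

Thus $g_k\equiv g_j$ throughout the support, and (6) becomes $(g_j-t)b=0$. The analytic function $b$ is not identically zero, since $e^{-\psi_j}b\to\ell_ja_j$ along the ray. Hence $b\ne0$ a.e. and $t=g_j$ a.e. It follows that $\Delta_{S+1}=0$ for every target, and Lemma 2(1) applies. ∎

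### A.7 Proof of Theorem 4

**Part 1, sufficiency.** By Lemma 3(1), for almost every $g$ each nonzero invariant $\ell$ has an unresolved support $A$. The restriction of $\ell\odot(g(x)-t(x)\mathbf 1)$ to $A$ lies in $\ker\Pi_A(x)$. By (Res), it is orthogonal to $\pi_A(x,S+1)$. Hence $\Delta_{S+1}=0$, and Lemma 2(1) applies.

**Part 1, necessity.** Suppose (Res) fails for $A$ and $x_0$, and fix $j\in A$. Let $\Omega$ be the set of $(s,t,v)$ such that

- the derivative of $\Gamma_A$ is surjective;
- $\pi_A(x_0,S+1)^\top v_{x_0}\ne0$;
- $s_j>0$, and $s_k>s_j/\kappa$ for all $k\in A\setminus\{j\}$.

Each of the first two conditions holds outside a proper algebraic subset. The third defines a nonempty open set. So $\Omega$ is nonempty and open, and $\Gamma_A(\Omega)$ is open because $\Gamma_A$ is a submersion on $\Omega$.

Let $g_A=\Gamma_A(s,t,v)$ with $(s,t,v)\in\Omega$, and let the other coordinates of $g$ be arbitrary. Set $\ell_k=s_j/s_k$ on $A$ and $\ell_k=0$ elsewhere. Then $(\ell,t)$ satisfies the hypotheses of Lemma 2(2), and

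$$\Delta_{S+1}(x_0;\ell,t)=s_j\,\pi_A(x_0,S+1)^\top v_{x_0}\ne0.$$

**Part 2, $S\ge S^\star$.** For almost all source weights, $\operatorname{rank}\Pi_A(x)=\min\{S,|A|\}$ for every $A$ and $x$. If $|A|\le S$, the row space is all of $\mathbb R^A$. If $|A|>S$, then $S<K$, and $S\ge S^\star$ gives $m(S-1)\ge K\ge|A|$. In that case $A$ is resolved by Lemma 3(2). Thus (Res) holds for every target.

**Part 2, $S<S^\star$.** Here $S\le K-1$ and $m(S-1)\le K-1$. Almost every target weight vector lies outside the row space of $\Pi(x)$. It therefore suffices to show that $A=\{1,\dots,K\}$ is unresolved for almost all source weights.

*A criterion.* Suppose there are $v_x\in\ker\Pi(x)$ such that the $m(S-1)$ vectors

$$\big(\pi(x,z)-\pi(x,1)\big)\odot v_x,\qquad x\in\mathcal X,\quad 2\le z\le S,\tag{8}$$

are linearly independent. At $(\mathbf 1,0,v)$, the derivative of $\Gamma_A$ is

$$(\dot s,\dot t,\dot v)\mapsto(\dot t_x\mathbf 1+\dot s\odot v_x+\dot v_x)_x.$$

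Let $(d_x)_x$ be orthogonal to its range. Then each $d_x$ lies in the row space of $\Pi(x)$, each $d_x$ is orthogonal to $\mathbf 1$, and $\sum_xd_x\odot v_x=0$. Since the rows sum to one, $d_x$ is a combination of the differences $\pi(x,z)-\pi(x,1)$. Independence of (8) forces all $d_x=0$. So $A$ is unresolved.

*An example.* Choose $m(S-1)$ linearly independent vectors $b_{xz}\in\mathbf 1^\perp$. For each $x$, the orthogonal complement of $\{b_{xz}\}_z$ has dimension $K-S+1\ge2$. It contains $\mathbf 1$ and a non-constant vector. Subtracting a suitable multiple of $\mathbf 1$ from the latter gives a vector $\sigma_x$ in this complement whose entries are nonzero and take both signs.

Let $v_x$ be the entrywise reciprocal of $\sigma_x$. Choose a positive probability vector $\pi(x,1)$ orthogonal to $v_x$, and set

$$\pi(x,z)=\pi(x,1)+\epsilon\, b_{xz}\odot\sigma_x.$$

For small $\epsilon>0$ these are positive probability vectors, since $b_{xz}\perp\sigma_x$. They are orthogonal to $v_x$, since $b_{xz}\perp\mathbf 1$. The vectors (8) equal $\epsilon b_{xz}$ and are independent. Moreover, each $\Pi(x)$ has rank $S$.

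*Almost all weights.* For general source weights of full row rank, replace $v_x$ by its orthogonal projection onto $\ker\Pi(x)$. The Gram determinant of (8) is then a rational function of the weights. It is nonzero at the example, so it is nonzero almost everywhere. ∎

### A.8 Proof of Theorem 5

The positive constants $c,C$ below depend only on the model, $\phi$ and $B$. We have

$$M=\Pi\Phi^\top,\qquad N=\Pi\operatorname{diag}(g)\Phi^\top,\qquad\mu=\Phi\,\pi(\cdot,S+1).$$

Since $\Phi^\top\mathbf 1=\mathbf 1$, we also have $\sum_j\beta_j=\mathbf 1$. Let $L$ be the population version of $\hat L$.

**Step 1: The loss grows linearly.** With $\ell=\Phi^\top\omega$,

$$(N-tM)\omega=\Pi[\ell\odot(g-t\mathbf 1)].$$

The minimizing $t$ in the definition of $L$ can be chosen measurably in $x$. By (i), the zeros of the continuous function $L$ on the unit sphere are therefore exactly the vectors $\pm\omega_j$.

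A unit vector near $\omega_j$ is the normalization of $\beta_j+\sum_{k\ne j}\delta_k\beta_k$ for a small $\delta$, and $|\omega-\omega_j|\le C|\delta|$. For every $t$,

$$(N-tM)\omega\wedge M\omega=N\omega\wedge M\omega=\sum_{i<k}\ell_i\ell_kD_{ik}.$$

Since $M$ and the $D_{ik}$ are bounded, condition (ii) gives, for small $\delta$,

$$L(\omega)\ge c\Big\|\sum_{k\ne j}\delta_kD_{jk}\Big\|-C|\delta|^2\ge c'|\delta|.$$

Symmetry and compactness now yield $c_1>0$ such that

$$L(\omega)\ge c_1\min_{j,\pm}|\omega\pm\omega_j|\quad\text{for all unit }\omega.\tag{9}$$

**Step 2: Recovery of the weights.** On the unit sphere, $|\hat L-L|\le\varepsilon$. The tuple $(\omega_j)_j$ is feasible, so $\hat L(\hat\omega_i)\le\varepsilon$ and $L(\hat\omega_i)\le2\varepsilon$ for all $i$. By (9), each $\hat\omega_i$ is within $2\varepsilon/c_1$ of some $\pm\omega_j$.

If two of them corresponded to the same $j$, a column operation and Hadamard's inequality would bound the absolute determinant by $4\varepsilon/c_1$. This is less than $\tau$ once the constant in the theorem is large enough. Hence, after relabeling and changes of sign that do not affect $\hat r$, we have $|\hat\omega_j-\omega_j|\le2\varepsilon/c_1$ for all $j$.

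Rescaling a basis to have sum $\mathbf 1$ is a smooth operation near $(\omega_j)_j$, and it sends this basis to $(\beta_j)_j$. The hypothesis $C\varepsilon<\tau\le1$ keeps the estimates in such a neighborhood. Therefore $|\hat\beta_j-\beta_j|\le C\varepsilon$.

**Step 3: Recovery of the predictor.** Put $b_j=\mathbf 1^\top M\beta_j\ge c_0$ and $a_j=\mathbf 1^\top N\beta_j=b_jg_j$. Define $\hat a_j,\hat b_j$ in the same way from the estimates, and let $\eta_j=|\hat a_j-a_j|+B|\hat b_j-b_j|$. Then $\|\eta_j\|\le C\varepsilon$. By the definition of $\hat g_j$,

$$c_0|\hat g_j-g_j|\le|a_j-\hat g_jb_j|\le|\hat a_j-\hat g_j\hat b_j|+\eta_j\le|\hat a_j-g_j\hat b_j|+\eta_j\le2\eta_j.$$

The bound $\|\hat r-r\|\le C\varepsilon$ follows from $|\hat g_j|\le B$ and

$$\hat r-r=\sum_j\hat g_j\big(\hat\beta_j^\top\hat\mu-\beta_j^\top\mu\big)+\sum_j(\hat g_j-g_j)\,\pi_j(\cdot,S+1).$$

**Step 4: The conditions hold almost surely.** Suppose $g$ is diffuse and the sources separate all pairs. Step 1 of Appendix A.5 gives (i).

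For (ii), fix $j$ and take points $x_i\in\mathcal X_{ji}$ for $i\ne j$. Consider the matrix

$$G_{ik}=\big\langle D_{jk}(x_i),\,\Pi_j(x_i)\wedge\Pi_i(x_i)\big\rangle,\qquad i,k\ne j.$$

Its determinant is a polynomial in the values $g(x_i)$. This polynomial is nonzero, because the choice $(g_j-g_k)(x_i)=1\{i=k\}$ makes $G$ diagonal with positive diagonal entries.

By diffuseness and Fubini's theorem, almost surely $G$ is invertible for a.e. tuple in $\prod_{i\ne j}\mathcal X_{ji}$, which has positive measure. A relation $\sum_{k\ne j}\delta_kD_{jk}=0$ a.e. would give $G\delta=0$ for a.e. such tuple. Hence $\delta=0$. ∎
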